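# How Much Stochasticity Can gDDIM Support? Reward Gaps on Optimal Time Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are often fine-tuned with a stochastic sampler and deployed with a deterministic one. Sheng et al. (2025) bound the resulting **reward gap** in continuous time, and use the gDDIM scheme to realize any stochasticity level $\eta$. We ask how small this gap can be after $N$ gDDIM steps when the score is exact and the time grid is optimized. In their Gaussian example, every grid leaves a gap of order at least $\min\{\eta^2/N,N^{-1/2}\}$. In fixed dimension, an explicit randomized grid attains this rate, up to logarithms, for log-concave targets and for Gaussian mixtures with identity covariance. For arbitrary targets we obtain $\min\{\eta^2/N,N^{-1/3}\}$, without smoothness or isoperimetry. Convergence can therefore be uniform in $\eta$, but only in low dimension. The worst-case gap tends to zero if $d\le c\log N$. If $d\ge C\log N$, a two-component Gaussian mixture gives the training sampler almost full reward and the ODE almost none, on every grid.

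## 1 Introduction

Policy-gradient methods such as DDPO (Black et al., 2024) fine-tune a diffusion model through noisy Gaussian transitions. The trained model is then usually sampled with the probability-flow ODE. Sheng et al. (2025) study the difference $\Delta_\eta$ between the two expected rewards. For their Gaussian and Gaussian-mixture models, it vanishes as the horizon $T$ grows, at a rate independent of $\eta$.

To implement $\eta>1$ they use gDDIM (Zhang et al., 2023), which they describe as preserving the marginals at every level of stochasticity. This is exact for a point mass, but not in general, and their discretization estimate does not track $\eta$. On a geometric grid, a Gaussian target loses a constant fraction of its variance once $\eta^2\ge N$. The grid, however, is a design choice.

> **With the best time grid, how small can the reward gap of $N$-step gDDIM be, and can it vanish uniformly in $\eta$?**

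We give three answers.

- **A barrier for every grid.** In the example of Sheng et al.'s Theorem 3.1, the gap is at least $\frac1{32}\min\{\eta^2/N,N^{-1/2}\}-5/T$.
- **A grid that meets it.** We alternate a few long steps with runs of short ones. In fixed dimension this matches the barrier, up to logarithms, for Gaussian, Gaussian-mixture and log-concave targets. It gives $\tilde O(\min\{\eta^2/N,N^{-1/3}\})$ for arbitrary targets.
- **A critical dimension.** Supporting every $\eta$ and every target in dimension $d$, at a fixed accuracy, takes $N=e^{\Theta(d)}$ steps.

**Related Literature.** Li and Yan (2025) and Liang et al. (2025) prove total variation rates $\tilde O(d/N)$ for general data, the latter with intrinsic dimension in place of $d$. They treat bounded stochasticity on a prescribed schedule. Hurault et al. (2026) compute the first-order Gaussian error of the integrator studied here at fixed stochasticity. Cao et al. (2023) analyze large noise in continuous time, and Karras et al. (2022) observe that excessive noise degrades images. The high-accuracy sampler of Chen et al. (2026) uses rejection steps and lies outside the Gaussian-transition scheme considered here. To our knowledge, neither convergence uniform in $\eta$ nor the optimal rate over grids was known.

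Our grid makes gDDIM act as a predictor–corrector method (Song et al., 2021). Earlier analyses of correctors use a log-Sobolev inequality (Lee et al., 2022) or a predictor with small error (Chen et al., 2023). Here the predictor's error can be of order one, and the target can be arbitrary.

Several tools are borrowed. Correcting the invariant law of Euler's scheme to first order goes back to Talay and Tubaro (1990); see also Abdulle et al. (2014). Integration by parts for measurable test functions follows Bally and Talay (1996). Random stopping is used for Langevin sampling by Balasubramanian et al. (2022), and the reverse Poincaré argument is standard (Bakry et al., 2014). Gaussians with unequal variances are a known obstruction to tempering (Woodard et al., 2009).

**Organization of the paper.** Section 2 defines the samplers and the gap. Section 3 gives lower bounds for all grids, and Section 4 gives upper bounds. Section 5 concludes. Proofs are in the appendices.

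## 2 Preliminaries

### 2.1 Forward and backward processes

Let $X_0\sim p$ on $\mathbb R^d$, and let $Z$ be an independent standard Gaussian. In the variance exploding (VE) normalization, $X_\sigma=X_0+\sigma Z$ has density $p_\sigma$, and the denoiser is
$$m_\sigma(x)=\mathbb E[X_0\mid X_\sigma=x]=x+\sigma^2\nabla\log p_\sigma(x).$$

Here $p$ is the law represented by the model. It may be the pretrained law, or a fine-tuned law whose score the network reproduces. The shifted scores $\nabla\log p_\sigma(x+\theta)$ of Sheng et al.'s Section 3 are of this kind. For such models, the continuous-time gap comes only from initialization.

Both samplers start from $\mathcal N(0,T^2I)$ at level $T\ge2$ and stop at level $1/T$. Let $Y^{\rm ODE}$ be the output of the exact probability-flow ODE. Since this flow maps $p_T$ to $p_{1/T}$,
$$\mathrm{TV}(Y^{\rm ODE},p_{1/T})\le \mathrm{TV}(\mathcal N(0,T^2I),p_T)\le \mathbb E|X_0|/(2T).\tag{1}$$

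### 2.2 Discretization by gDDIM

A *grid* is a sequence $T=\sigma_0>\dots>\sigma_K=1/T$ with $K\le N$. Throughout, $1\le\eta<\infty$. Put
$$\delta_k=\log\frac{\sigma_k}{\sigma_{k+1}},\quad \rho_k=e^{-\eta^2\delta_k},\quad a_k=1-\rho_ke^{-\delta_k},\quad b_k=\sigma_{k+1}\sqrt{1-\rho_k^2}.$$
With independent standard Gaussians $\xi_k$, gDDIM is
$$x_{k+1}=(1-a_k)x_k+a_km_{\sigma_k}(x_k)+b_k\xi_k,\qquad Y^{\rm SDE}=x_K.\tag{2}$$
This is the update of Sheng et al. after dividing the state by $\sqrt{\alpha_t}$ and setting $\sigma^2=(1-\alpha_t)/\alpha_t$. We read their noise formula as a variance, as in Zhang et al. (2023).

### 2.3 The reward gap

**Definition 2.1.** For a target, a reward $r$ and a grid, let
$$\Delta_\eta=|\mathbb E\,r(Y^{\rm SDE})-\mathbb E\,r(Y^{\rm ODE})|.$$
For the optimal gap, fix $T=N^2$ and let $\mathcal P_d$ be the laws on $\mathbb R^d$ with $\mathbb E|X_0|^2\le N$. For $\mathcal P\subseteq\mathcal P_d$, define
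$$\Delta^*(\eta,N,\mathcal P)=\inf_{\text{random grids}}\ \sup_{p\in\mathcal P,\ 0\le r\le1}\ \mathbb E_{\rm grid}\,\Delta_\eta .$$

The grid law may depend on $\eta$ and $N$, but not on $p$ or $r$. The absolute value is inside the expectation over grids, so an upper bound also applies to a grid that is drawn once and then kept.

## 3 Lower bounds on the reward gap

In each result of this section, one target and one reward work for all grids. The bounds therefore hold for random grids too.

### 3.1 VE with a Gaussian target

Sheng et al. fine-tune $\mathcal N(0,1)$ by a shift, with reward $-(x-1)^2$. Their optimal model represents $\mathcal N(\mu,1)$ for some $\mu\in[0,2]$, and its continuous-time gap is $O(1/T)$. The following theorem is proved in Appendix C.1.

**Theorem 3.1.** *Let $p=\mathcal N(\mu,1)$ with $\mu\in[0,2]$, let $T\ge4\sqrt N$, and put $\epsilon=\frac1{32}\min\{\eta^2/N,N^{-1/2}\}$. On every grid,*
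$$\Delta_\eta\ge\epsilon-5/T\qquad\text{for } r(x)=-(x-1)^2 .$$
*For $\mu=0$ and $r(x)=(1+\cos x)/2$, every grid has $\Delta_\eta\ge(\epsilon-T^{-2})/7$.*

### 3.2 VE with a mixture Gaussian target

A Gaussian target can regain lost variance in later steps. In high dimension, a second component can make the loss permanent. The proof is in Appendix C.2.

**Theorem 3.2.** *Let $\gamma=\frac1{40}\min\{1,\eta^2/N\}$ and $\omega=e^{-d\gamma^2/80}$, and take*
$$p=(1-\omega)\,\mathcal N(0,I_d)+\omega\,\mathcal N(0,(1-\gamma)I_d).$$
*Let $r$ be the indicator of $\{|x|^2\le d(1+T^{-2}-3\gamma/4)\}$. On every grid,*
$$\mathbb E\,r(Y^{\rm SDE})-\mathbb E\,r(Y^{\rm ODE})\ \ge\ 1-8Ne^{-d\gamma^2/2048}-\sqrt d/T .$$

When $d\gg\log N$ and $T\gg\sqrt d$, avoiding an almost maximal gap thus requires $N\ge c\,\eta^2\sqrt{d/\log N}$, whatever the grid.

## 4 Upper bounds on the reward gap

In this section $N$ is large, $T=N^2$ and $d\le\log N$. We write $A\lesssim A'$ for $A\le C(\log N)^CA'$ with an absolute constant $C$. Put
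$$L=2\log T,\qquad \mathcal V=(900e\log N/d)^{d/2}.$$
The factor $\mathcal V$ is polylogarithmic for fixed $d$, and is $N^{o(1)}$ for $d=o(\log N)$.

**Definition 4.1 (staircase grid with parameter $\tau$).** If $\eta^2<N\tau/L$, use the geometric grid with $N$ steps.

Otherwise, split the range of $\log\sigma$ into $M=\lceil L\log N\rceil$ equal cells, and let $n=\lfloor N/(4M)\rfloor$. Independently for each cell, draw $\ell$ uniformly from $\{2n+1,\dots,3n\}$. Cross the cell by one *long* step followed by $\ell$ *short* steps, each with $\delta=\tau/\eta^2$.

The short steps fill at most three quarters of a cell, and there are at most $N$ steps in total.

**Theorem 4.1.** *For every $\eta\ge1$, $p\in\mathcal P_d$ and measurable $0\le r\le1$, the staircase grid with $\tau=N^{-1/3}$ satisfies*
$$\mathbb E_{\rm grid}\,\Delta_\eta\lesssim\mathcal V\min\{\eta^2/N,\ N^{-1/3}\}.$$

The rate improves under the following condition.

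**Assumption 4.1.** Either $p$ is log-concave, or both of the following hold for a constant $B$:

1. $\mathrm{Var}_p(f)\le B\int|\nabla f|^2dp$ for all smooth $f$.
2. $\nabla^2\log p_\sigma\preceq B(1+\sigma^2)^{-1}I$ for all $\sigma>0$.

Any mixture of laws $\mathcal N(\mu_i,I)$ with $|\mu_i|\le R$ qualifies. Its Poincaré constant is at most $e^{4R^2}$ (Bardet et al., 2018), and direct differentiation gives $\nabla^2\log p_\sigma\preceq R^2(1+\sigma^2)^{-2}I$.

**Theorem 4.2.** *If $p$ also satisfies Assumption 4.1, then the staircase grid with $\tau=N^{-1/2}$ satisfies*
$$\mathbb E_{\rm grid}\,\Delta_\eta\lesssim\mathcal V\min\{\eta^2/N,\ N^{-1/2}\},$$
*with a constant that may depend on $B$.*

The proofs, in Appendix D, rest on the following balance. A run of short steps has bias about $\tau$. A long step moves mass by a distance of order $\sigma$, and its cost depends on how much the expected final reward varies on that scale. The run that follows flattens this function. Its scaled gradient becomes about $(N\tau)^{-1/2}$, and under Assumption 4.1 its scaled Hessian becomes about $(N\tau)^{-1}$.

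**Corollary 4.1.**

1. *Fix $d$ and $B$, and let $\mathcal P\subset\mathcal P_d$ be the class of Assumption 4.1. Uniformly in $\eta\ge1$,*
$$\Delta^*(\eta,N,\mathcal P)=\tilde\Theta\big(\min\{\eta^2/N,N^{-1/2}\}\big).$$
2. *There are absolute constants $c,C>0$ such that, for large $N$,*
$$\sup_{\eta\ge1}\Delta^*(\eta,N,\mathcal P_d)\ \begin{cases}\le N^{-1/4}&\text{if } d\le c\log N,\\ \ge1-1/N&\text{if } d\ge C\log N.\end{cases}$$

*Remark.* Uniformity in $\eta$ does not mean unlimited exploration. For very large $\eta$, the long steps replace almost all of the noise, and the total relative noise $\sum_kb_k^2/\sigma_k^2$ levels off at order $N\tau$.

## 5 Conclusion and Further Directions

With a suitable grid, gDDIM supports arbitrarily high stochasticity in dimension up to a small multiple of $\log N$. Above a large multiple of $\log N$, no grid does. In fixed dimension, the optimal gap for log-concave targets and identity-covariance Gaussian mixtures grows like $\eta^2/N$ and then saturates at $N^{-1/2}$.

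For arbitrary targets in fixed dimension, our bounds match when $\eta\le N^{1/4}$. We have not determined the saturation level for this class, which lies between $N^{-1/2}$ and $N^{-1/3}$ up to logarithms. Derandomizing the grid, and extending the upper bounds to networks that are not exact scores, also remain open.

## A Lemmas on linear dynamics

**Lemma A.1.** *Let $p=\mathcal N(\mu,wI)$ and $v_k=\sigma_k^2/(w+\sigma_k^2)$. If $x_k$ is Gaussian with covariance $(w+\sigma_k^2-e_k)I$, then so is $x_{k+1}$ with index $k+1$, where*
$$e_{k+1}=(1-a_kv_k)^2e_k+w\,a_k^2v_k.\tag{3}$$

*Proof.* The update is $x_{k+1}-\mu=(1-a_kv_k)(x_k-\mu)+b_k\xi_k$. Expand the variance and use $(1-a_k)^2\sigma_k^2+b_k^2=\sigma_{k+1}^2$. ∎

For $w=1$ we have $e_0=1$, and (3) makes $e_{k+1}$ a convex combination of $e_k$ and $a_k/(2-a_kv_k)$. A geometric grid therefore has $e_K\ge a_0/2$. This is the variance loss mentioned in Section 1.

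**Lemma A.2.** *If a set of steps has $\sum\delta_k\ge\log2$, then either one of them has $a_k\ge1/2$, or $\sum a_k\ge\eta^2/2$.*

*Proof.* We have $a_k=1-e^{-y}$ with $y=(1+\eta^2)\delta_k$. If $a_k<1/2$, then $y<\log2$, and concavity gives $a_k\ge y/(2\log2)$. ∎

## B Useful propositions

We use the conventions of Section 4, with $p\in\mathcal P_d$ and all noise levels in $[1/T,T]$. Fixed powers of $d$ are absorbed in $\lesssim$. We write $\nu(f)=\int f\,d\nu$.

In Propositions B.2 and B.4 it suffices to treat $u\in C_c^\infty$. The general case follows by cutoff and mollification, since all the laws involved have densities.

Let $\Sigma_t=\nabla m_t=t^{-2}\mathrm{Cov}(X_0\mid X_t=\cdot)\succeq0$, and define
$$\psi_t(x)=\log(t^dp_t(x))+\operatorname{tr}\Sigma_t(x)+\frac{|x-m_t(x)|^2}{2t^2}.$$
Differentiating $\Sigma_t=I+t^2\nabla^2\log p_t$ gives
$$\operatorname{div}(p_t\Sigma_t)=p_t\nabla\psi_t.\tag{4}$$
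With $X_0$ frozen, consider the random functions
$$W_t(z)=\frac{m_t(X_0+tz)-X_0}{t},\qquad\Psi_t(z)=\psi_t(X_0+tz).$$

Call such a function *tame* if each fixed moment of each fixed-order $z$-derivative, evaluated at $z=Z$, is $\lesssim1$. Only finitely many orders and moments are used below.

Let $\mathcal A=\Delta-z\cdot\nabla$ be the Ornstein–Uhlenbeck generator and $Q_s=e^{s\mathcal A}$. Tameness is preserved by products, derivatives and multiplication by $z$. It is also preserved by $Q_s$, because $Q_s$ contracts every $L^q$ and $\nabla Q_s=e^{-s}Q_s\nabla$.

**Proposition B.1.** *The functions $W_t$, $\Psi_t$, $t\partial_tW_t$ and $t\partial_t\Psi_t$ are tame, uniformly in $t$.*

*Proof.* Put $D=(x'-X_0)/t$, and let $\langle\cdot\rangle$ average over the posterior, which is proportional to $e^{-|z-D|^2/2}p(dx')$. Then $W_t=\langle D\rangle$, and $\Sigma_t$ is the posterior covariance of $D$.

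Applying $\nabla_z$ or $t\partial_t$ to the average of a polynomial in $(z,D)$ gives a polynomial in such averages. So does applying them to $\log(t^dp_t(X_0+tz))$. When $z=Z$ and $x'$ is drawn from the posterior, both $z$ and $z-D$ are standard Gaussian. The inequalities of Jensen and Hölder therefore bound all these moments by powers of $d$.

It remains to bound $\log(t^dp_t(X_t))$, which is negative. Since $\mathbb E|X_t|^2\le N^5$, splitting at $|X_t|=e^{y/(2d)}$ gives
$$\mathbb P\big(t^dp_t(X_t)<e^{-y}\big)\le N^5e^{-y/d}+(2T)^de^{-y/2}.$$
Its moments are thus $\lesssim1$ as well. ∎

**Proposition B.2 (a short step).** *Let $P$ be the kernel of (2) from $\sigma$ to $\sigma'=e^{-\delta}\sigma$, with $\tau=\eta^2\delta\le N^{-1/3}$. Define the signed measures $\tilde p_t=(1+\tau\psi_t/2)\,p_t$. Then*
$$|\tilde p_\sigma(Pu)-\tilde p_{\sigma'}(u)|\lesssim\tau^3[u]+(\tau\delta+\tau^4)\|u\|_\infty,\tag{5}$$
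*where $[u]=\min\{\|u\|_\infty,\ \sigma'\|\nabla u\|_{L^2(p_{\sigma'})}\}$.*

*Proof.* Rescale so that $\sigma'=1$, and start the step at $X_0+\sigma Z$. Put
$$Z'=\rho Z+\sqrt{1-\rho^2}\,\xi,\qquad Y=X_0+Z'\sim p_1 .$$
The output is $Y+hW_\sigma(Z)$, where $h=e^\delta-e^{-\tau}=\tau+O(\delta+\tau^2)$. Note that $\delta\le\tau$. Taylor's formula and conditioning on $(X_0,Z')$ give
$$\tilde p_\sigma(Pu)=\sum_{j=0}^3\frac{h^j}{j!}\,\mathbb E\Big[Q_\tau\big((1+\tfrac\tau2\Psi_\sigma)W_\sigma^{\otimes j}\big)(Z'):\nabla^ju(Y)\Big]+\mathrm{Rem}.$$

The remainder is $h^4$ times an average over $s\in[0,1]$ of terms $\mathbb E[F(Z):\nabla^4u(Y+shW_\sigma(Z))]$ with $F$ tame. With $X_0$ and $\xi$ frozen, the argument of $u$ has $Z$-Jacobian $\rho I+sh\Sigma_\sigma\succeq I/2$, whose inverse is tame. Four Gaussian integrations by parts in $Z$ give $|\mathrm{Rem}|\lesssim\tau^4\|u\|_\infty$.

Likewise, integration by parts in $Z'$ gives
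$$|\mathbb E[F(Z'):\nabla^ju(Y)]|\lesssim[u]\qquad\text{for tame }F\text{ and }j\ge1.\tag{6}$$

Write $\approx$ for equality up to the error allowed in (5). Every term involving $W_\sigma$ or $\Psi_\sigma$ carries a factor $O(\tau)$. By Proposition B.1, we may replace them by $W=W_1$ and $\Psi=\Psi_1$ at cost $\lesssim\tau\delta\|u\|_\infty$. We now treat the four terms.

- For $j=0$, write $Q_\tau\Psi=\Psi+\tau\mathcal A\Psi+\tau^2\mathcal AF$ with $F$ tame. Since $\mathbb E[(\mathcal AF)u(Y)]=-\mathbb E[\nabla F\cdot\nabla u(Y)]$, the term is $\approx\tilde p_1(u)-\frac{\tau^2}2p_1(\nabla\psi_1\cdot\nabla u)$.
- For $j=1$, the coefficient is $(1+\frac\tau2\Psi)W+\tau\mathcal AW+\tau^2F$ with $F$ tame. The first part contributes zero, because $\mathbb E[W(Z')\mid Y]=0$ and $\Psi(Z')=\psi_1(Y)$. Since $\nabla W(Z')=\Sigma_1(Y)$, the term is $\approx-\tau^2p_1(\Sigma_1:\nabla^2u)$.
- For $j=2$, use $\mathbb E[W(Z')^{\otimes2}\mid Y]=\Sigma_1(Y)$. The term is $\approx\frac{\tau^2}2p_1(\Sigma_1:\nabla^2u)$.
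- For $j=3$, the term is $\approx0$ by (6).

The contributions of order $\tau^2$ cancel by (4). ∎

A *run* is a sequence of levels $t_j=t_0e^{j\delta}$, $0\le j\le\ell\le N$, with $\tau=\eta^2\delta\in[N^{-1},N^{-1/3}]$. The index counts the steps that remain. Let $P_j$ be the kernel from $t_j$ to $t_{j-1}$, and write $\pi_j=p_{t_j}$ and $\tilde\pi_j=\tilde p_{t_j}$. Given a measurable $u_0$ with $|u_0|\le1$, put, for $j\ge1$,
$$u_j=P_ju_{j-1},\qquad\Gamma_j=P_j(u_{j-1}^2)-u_j^2,\qquad\mathcal E_j=t_j^2\,\pi_j(|\nabla u_j|^2).$$

**Proposition B.3 (a run).** *For $0\le i<\ell$,*
$$\tau\sum_{j>i}\mathcal E_j\lesssim\mathrm{Var}_{\pi_i}(u_i)+\tau+N\tau^3\lesssim1.\tag{7}$$
*Moreover, $|\pi_\ell(u_\ell)-\pi_0(u_0)|\lesssim\tau$.*

*Proof.* We first prove a dissipation inequality. Let $0\le\kappa\le1$, and suppose that $0\le F_j\le C$ and $0\le G_j\le P_jF_{j-1}-(1-\kappa)F_j$. We claim that
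$$\sum_{j>i}\pi_j(G_j)\lesssim\pi_i(F_i)+\kappa\sum_{j>i}\pi_j(F_j)+\tau+N\tau^3.\tag{8}$$

We may assume that $G_j$ equals its upper bound. By Proposition B.1 and Markov's inequality, the set $\{\tau|\psi_{t_j}|>1\}$ has mass $O(N^{-5})$ under both $\pi_j$ and $|\tilde\pi_j|$. Hence, on bounded nonnegative functions, each of $\pi_j$ and $\tilde\pi_j$ is at most twice the other plus $O(N^{-5})$. Also $|\tilde\pi_j(F)-\pi_j(F)|\lesssim\tau\|F\|_\infty$.

Replace $\pi_j(G_j)$ by $\tilde\pi_j(G_j)$. Then use (5) to replace $\tilde\pi_j(P_jF_{j-1})$ by $\tilde\pi_{j-1}(F_{j-1})$. The total cost is $\lesssim N\tau^3+\tau$, because $\ell\delta\le L$. The resulting sum telescopes, which proves (8).

The mean map of $P_j$ has Jacobian $J_j=(1-a)I+a\Sigma_{t_j}$, with $a\le2\tau$. Its noise variance $b^2$ is comparable to $\tau t_j^2$. If $x'\sim P_j(x,\cdot)$ is generated with noise $\xi$, then $\nabla u_j(x)=J_j(x)\,\mathbb E[\xi\,u_{j-1}(x')]/b$. Bessel's inequality gives
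$$\tau t_j^2|\nabla u_j|^2\le C\|J_j\|^2\,\Gamma_j.\tag{9}$$
The set $\{\|J_j\|>2\}$ contributes $O(N^{-5})$ to the $\pi_j$-integral of the right side, again by Proposition B.1. So $\tau\mathcal E_j\lesssim\pi_j(\Gamma_j)+N^{-5}$. Now (7) follows from (8) with $F_j=(u_j-\pi_i(u_i))^2$, $G_j=\Gamma_j$ and $\kappa=0$.

Finally, sum (5) with $u=u_{j-1}$. Use $[u_0]\le1$ and $[u_j]\le\mathcal E_j^{1/2}$, then Cauchy–Schwarz and (7):
$$|\pi_\ell(u_\ell)-\pi_0(u_0)|\lesssim\tau+N\tau^4+\tau^3\sum_{j\ge1}\mathcal E_j^{1/2}\lesssim\tau+N\tau^4+\tau^3\sqrt{N/\tau}.$$
This is $\lesssim\tau$ because $N\tau^3\le1$. ∎

**Proposition B.4 (a long step).** *Let $P$ be the kernel from $\sigma$ to $\sigma'=e^{-\delta}\sigma$, with $\delta\le1/\log N$ and any $\eta\ge1$. Then $R(u)=|p_\sigma(Pu)-p_{\sigma'}(u)|$ satisfies*
$$R(u)\lesssim\mathcal V\sigma\|\nabla u\|_{L^2(p_{\sigma'})}+N^{-10}\|u\|_\infty,\tag{10}$$
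$$R(u)\lesssim\mathcal V\sigma^2\|\nabla^2u\|_{L^2(p_{\sigma'})}+N^{-10}\sigma\|\nabla u\|_\infty.\tag{11}$$

*Proof.* Let $X=X_0+\sigma Z$, $m=m_\sigma(X)$, $z=(X-m)/\sigma$ and
$$S=\mathbb E[|Z|^2\mid X]=|z|^2+\operatorname{tr}\Sigma_\sigma(X).$$
The step moves $X$ by $D=-a\sigma z+b\xi$.

Put $\Lambda^2=100\log N$ and $\mathcal G=\{S+|\xi|^2\le\Lambda^2\}$. By Jensen's inequality, $\mathbb Ee^{(S+|\xi|^2)/4}\le2^d$, so $\mathbb P(\mathcal G^c)\le N^{-20}$. Since $\eta\ge1$, we have $a\le1-\rho^2$ and hence $a\sigma\le2b$. Thus $|D|\le3b\Lambda$ on $\mathcal G$.

*The path of the step is dominated by $p_{\sigma'}$.* We have $X+D-m=\sigma'(\rho z+\sqrt{1-\rho^2}\,\xi)$. By convexity, every point $y=X+sD$ with $s\in[0,1]$ satisfies $|y-m|^2\le\sigma^2(|z|^2+|\xi|^2)$. Let $\varphi_t$ be the density of $\mathcal N(0,t^2I)$. Jensen's inequality for the posterior gives
$$\frac{p_{\sigma'}(y)}{p_\sigma(X)}=\mathbb E\Big[\frac{\varphi_{\sigma'}(y-X_0)}{\varphi_\sigma(X-X_0)}\,\Big|\,X,\xi\Big]\ge\exp\Big(\frac S2-e^{2\delta}\,\frac{S+|\xi|^2}2\Big).$$
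On $\mathcal G$ this is at least $c\,e^{-|\xi|^2/2}$, because $\delta\Lambda^2\le100$. So on $\mathcal G$, the joint density of $(X,D)$ satisfies
$$p_\sigma(x)\,\frac{e^{-|\xi|^2/2}}{(2\pi b^2)^{d/2}}\le\frac{C\,p_{\sigma'}(x+sD)}{(2\pi b^2)^{d/2}}\,\mathbf 1\{|D|\le3b\Lambda\}.$$
A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. Integrating over $x$ and then over $D$ yields, for $f\ge0$,
$$\mathbb E[\mathbf 1_{\mathcal G}f(X+sD)]\le C\mathcal V\,p_{\sigma'}(f).\tag{12}$$

*Nearby noise levels are comparable.* For $t\in[\sigma',\sigma]$ we have $\int\varphi_t^4/\varphi_{\sigma'}^3\le(1+C\delta)^d\le C$. Hölder's inequality then gives
$$\mathbb E[(1+|Z|)f(X_0+tZ)]\lesssim\|f\|_{L^2(p_{\sigma'})}.\tag{13}$$
We also have
$$p_\sigma(u)-p_{\sigma'}(u)=\int_{\sigma'}^\sigma\mathbb E[Z\cdot\nabla u(X_0+tZ)]\,dt=\int_{\sigma'}^\sigma t\,p_t(\Delta u)\,dt.$$
By (13), this difference obeys both (10) and (11).

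It remains to bound $\mathbb E[u(X+D)-u(X)]$. For (10), integrate $\nabla u$ along the segment on $\mathcal G$ and apply (12). Off $\mathcal G$, use the bound $2\|u\|_\infty$.

For (11), the linear Taylor term is
$$\mathbb E[D\cdot\nabla u(X)]=-a\sigma\,\mathbb E[Z\cdot\nabla u(X)]=-a\sigma^2p_\sigma(\Delta u),$$
which (13) controls. The Taylor remainder is controlled by (12) on $\mathcal G$. Off $\mathcal G$ it is at most $2|D|\,\|\nabla u\|_\infty$, and Cauchy–Schwarz finishes the proof. ∎

**Proposition B.5 (second-order smoothing).** *Let Assumption 4.1 hold. Consider a run with $\tau=N^{-1/2}$, $\ell=3n$ and $t_\ell\le2t_0$, where $n$ is as in Definition 4.1. With constants depending on $B$,*
$$\max_{j>n}\,t_0\|\nabla u_j\|_\infty\le C,\qquad\sum_{j=2n+1}^{3n}t_0^4\,\pi_j(|\nabla^2u_j|^2)\lesssim1.$$

*Proof.* If $p$ is log-concave, so is every $\pi_j$, and we put $\lambda=0$. Otherwise put $\lambda=t_0^2/(1+t_0^2)$. In that case $\pi_j$ has Poincaré constant at most $B+t_j^2$, since these constants are subadditive under convolution. In both cases
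$$0\preceq J_j\preceq(1+C\tau\lambda)I,\qquad\lambda\,\mathrm{Var}_{\pi_j}(u_j)\le C\mathcal E_j.\tag{14}$$

Let $g_j=t_0\nabla u_j$, so that $g_j=J_jP_jg_{j-1}$ for $j\ge2$. Take $j>n$ and $j-\lceil1/\tau\rceil<i\le j$. By (14) and (9),
$$|g_j|^2\le C\,P_j\cdots P_{i+1}|g_i|^2\le C\tau^{-1}P_j\cdots P_{i+1}\Gamma_i .$$
The functions $P_j\cdots P_{i+1}\Gamma_i$ telescope, and their sum over $i$ is at most $1$. Averaging over $i$ proves the first claim.

By (7), some $i\in(n,2n]$ has $\mathcal E_i\lesssim1/(n\tau)\lesssim\tau$. Applying (7) from this index, together with (14), gives $\lambda\tau\sum_{j>i}\mathcal E_j\lesssim\tau$.

Next put $F_j=|g_j|^2$ and $G_j=P_j|g_{j-1}|^2-|P_jg_{j-1}|^2$. By (14), the hypotheses of (8) hold with $\kappa=C\tau\lambda$. Hence
$$\sum_{j>i}\pi_j(G_j)\lesssim\mathcal E_i+\lambda\tau\sum_{j>i}\mathcal E_j+\tau+N\tau^3\lesssim\tau.$$
Differentiating $g_j=J_jP_jg_{j-1}$ and using Bessel's inequality as in (9) gives
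$$t_0^2|\nabla g_j|^2\lesssim G_j/\tau+\tau^2|t_0\nabla\Sigma_{t_j}|^2.$$
Integrate against $\pi_j$, use Proposition B.1, and sum. The total is $\lesssim1+N\tau^2=2$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

Use Lemma A.1 with $w=1$. Since $a_k\ge1-\sigma_{k+1}/\sigma_k$,
$$0\le1-a_kv_k\le\frac{1+\sigma_k\sigma_{k+1}}{1+\sigma_k^2}\le\Big(\frac{1+\sigma_{k+1}^2}{1+\sigma_k^2}\Big)^{1/2}.$$
So $\Pi=\prod_k(1-a_kv_k)$ lies in $[0,1/T]$, and
$$Y^{\rm SDE}\sim\mathcal N\big(\mu(1-\Pi),\,1+T^{-2}-e_K\big),\qquad Y^{\rm ODE}\sim\mathcal N\big(\mu(1-1/T),\,1\big).$$
Both means lie in $[0,2]$ and differ by at most $2/T$. The quadratic reward therefore has gap at least $e_K-5/T$. For the cosine reward, convexity of $s\mapsto e^{-s/2}$ gives a gap of at least $(e_K-T^{-2})/(4\sqrt e)$. It remains to show that $e_K\ge\epsilon$.

Since $\sum_ka_kv_k\ge1-\Pi\ge1/2$, there is a largest $j$ with $\sum_{k\ge j}a_kv_k\ge1/4$. Then $\prod_{k>j}(1-a_kv_k)^2\ge1/2$, and (3) gives
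$$e_K\ge\tfrac12\sum_{k\ge j}a_k^2v_k .$$
The $v_k$ decrease, so Cauchy–Schwarz yields $1/16\le2e_KNv_j$. Also $\sigma_j^2\ge v_j\ge1/(4N)$, so $\sigma_j\ge2/T$.

Let $l$ be the first index with $\sigma_l\le\sigma_j/2$. For $j\le k<l$ we have $v_k\ge v_j/4$. Lemma A.2 and Cauchy–Schwarz give $\sum_{j\le k<l}a_k^2\ge\frac14\min\{1,\eta^4/N\}$. Therefore
$$e_K\ge\frac{v_j}{32}\min\{1,\eta^4/N\}\ge\frac{\min\{1,\eta^4/N\}}{1024\,N\,e_K},$$
which is $e_K\ge\epsilon$. ∎

### C.2 Proof of Theorem 3.2

We may assume that $\omega\le1/8$, since otherwise the claimed bound is below $-1/8$ and needs a separate check only when $\omega>1/8$. In that case $d\gamma^2<80\log8$, so $8Ne^{-d\gamma^2/2048}>2$ and the claim is trivial.

*Step 1: every grid loses variance at a low noise level.* Let $e_k$ follow (3) with $w=1$. Let $j$ be the last index with $\sigma_j>1$, and $l$ the first with $\sigma_l\le1/2$. The steps $j\le k<l$ have $v_k\ge1/5$, and Lemma A.2 applies to them. Put $E=\max_{j<k\le l}e_k$.

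If one of these steps has $a_k\ge1/2$, then $E\ge1/20$. Otherwise $A=\sum_{j\le k<l}a_k\ge\eta^2/2\ge1/2$. By (3), we have $a_j^2v_j\le e_{j+1}$, and $a_k^2v_k\le e_{k+1}-e_k+2a_ke_k$ for $k>j$. Summing gives
$$\frac{A^2}{5N}\le\sum_{j\le k<l}a_k^2v_k\le E(1+2A)\le4AE .$$
So $E\ge\eta^2/(40N)$. In either case, some $k_0\ge1$ has $\sigma_{k_0}\le1$ and $e_{k_0}\ge\gamma$.

*Step 2: the narrow component controls a ball.* Put $\kappa_k(w)=w/(w+\sigma_k^2)$, which is increasing and concave in $w$. The denoiser of the mixture is $c_k(x)\,x$, where
$$c_k=q_k\,\kappa_k(1)+(1-q_k)\,\kappa_k(1-\gamma)$$
and $q_k(x)$ is the posterior weight of the wide component. In particular, $c_k\le\kappa_k(1)$ everywhere.

For $k\ge k_0$, let $\mathcal B_k=\{|x|^2\le d(\sigma_k^2+1-3\gamma/4)\}$ and $s=\gamma/(\sigma_k^2+1-\gamma)\in[\gamma/2,1/39]$. On $\mathcal B_k$, the log-likelihood ratio of the wide component to the narrow one is at most
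$$-\frac d2\Big[\log(1+s)-\frac{s(1+s/4)}{1+s}\Big]\le-\frac{ds^2}2\Big[\frac3{4(1+s)}-\frac12\Big]\le-\frac{d\gamma^2}{40}.$$
Thus $q_k\le e^{-d\gamma^2/40}/\omega=\omega\le1/8$ there. By concavity, $c_k\le\kappa_k(\bar w)$ on $\mathcal B_k$, where $\bar w=1-7\gamma/8$.

*Step 3: comparison with a linear chain.* Let $y_0=x_0$. Run gDDIM on $y_k$ with target $\mathcal N(0,I)$ before $k_0$, and with target $\mathcal N(0,\bar wI)$ from $k_0$ on. By Step 1 and Lemma A.1, for $k\ge k_0$ the vector $y_k$ is centered isotropic Gaussian with variance at most $\sigma_k^2+\bar w$.

For $0<s<1$, each of the events $\{\chi_d^2\ge d(1+s)\}$ and $\{\chi^2_d\le d(1-s)\}$ has probability at most $e^{-ds^2/8}$. Taking $s=\gamma/16$ gives
$$\mathbb P(y_k\notin\mathcal B_k\text{ for some }k\ge k_0)\le Ne^{-d\gamma^2/2048}.$$

The law of $|v+b\xi|$ is stochastically increasing in $|v|$. By Step 2, we can couple the two radial chains so that $|x_k|\le|y_k|$ up to the first $k\ge k_0$ with $y_k\notin\mathcal B_k$. Since $r$ is the indicator of $\mathcal B_K$,
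$$\mathbb E\,r(Y^{\rm SDE})\ge1-Ne^{-d\gamma^2/2048}.$$
Finally, $p_{1/T}(\mathcal B_K)\le\omega+\mathbb P(\chi^2_d\le d(1-3\gamma/8))\le2e^{-d\gamma^2/2048}$. Inequality (1) completes the proof. ∎

## D Proofs for Section 4

### D.1 Proof of Theorems 4.1 and 4.2

By (1), we may start both samplers from $p_T$ at a total cost of $N^{-3/2}$. The ODE output then has law $p_{1/T}$.

If $\eta^2<N\tau/L$, the geometric grid is a single run with parameter $\eta^2L/N\in[1/N,\tau]$. Proposition B.3 gives $\Delta_\eta\lesssim\eta^2L/N\lesssim\min\{\eta^2/N,\tau\}$.

Otherwise $\tau\lesssim\eta^2/N$, and it suffices to show that $\mathbb E_{\rm grid}\Delta_\eta\lesssim\mathcal V\tau$. For a grid level $\sigma$, let $U_\sigma(x)$ be the expected final reward of gDDIM started from $x$ at that level. The gap telescopes into a sum over the $M$ cells of
$$p_{\rm top}(U_{\rm top})-p_{\rm bottom}(U_{\rm bottom}).$$

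Fix a cell and condition on the grid below it. Then $u_0=U_{\rm bottom}$ is fixed, while the cell's own $\ell$ is still uniform. Define $u_1,\dots,u_{3n}$ along the full run. The short steps contribute $|\pi_\ell(u_\ell)-\pi_0(u_0)|\lesssim\tau$, and the long step contributes $R(u_\ell)$.

For Theorem 4.1, (10) and (7) give
$$\mathbb E_\ell R(u_\ell)\lesssim\mathcal V\Big(\frac1n\sum_{j=2n+1}^{3n}\mathcal E_j\Big)^{1/2}+N^{-10}\lesssim\frac{\mathcal V}{\sqrt{n\tau}}\lesssim\mathcal VN^{-1/3}.$$
For Theorem 4.2, (11) and Proposition B.5 give
$$\mathbb E_\ell R(u_\ell)\lesssim\mathcal Vn^{-1/2}\lesssim\mathcal VN^{-1/2}.$$
Summing over the $M\lesssim1$ cells proves both theorems. ∎

### D.2 Proof of Corollary 4.1

For a product target, both samplers act independently on the factors. Lower bounds therefore extend to higher dimension by appending zero coordinates.

Part 1 combines Theorem 4.2 with the cosine reward in Theorem 3.1.

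For part 2, $\mathcal V$ increases with $d$ on $[1,\log N]$. If $d\le c\log N$, then $\mathcal V\le N^{(c/2)\log(900e/c)}$, which is at most $N^{1/20}$ for small $c$. Theorem 4.1 then gives the upper bound. For the lower bound, apply Theorem 3.2 with $\eta^2=N$ in dimension $\lceil C\log N\rceil$, with $C$ large enough that $8Ne^{-d\gamma^2/2048}\le1/(2N)$. ∎
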